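# Constraint Sets on which the Kushner–Clark Condition Suffices for Projected Stochastic Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine all possible limits and limit sets of a projected stochastic algorithm whose noise is only known to satisfy the deterministic condition of Kushner and Clark. The compact constraint set and the retraction onto it are arbitrary. For the nearest point projection, the ODE method is valid if and only if the directions along which the set can be locally translated into itself are dense in every tangent cone. This allows some cusps, but it forces a connected set to be the closure of an open subset of an affine space. On a sphere, every continuum is a limit set whatever the mean field, and no other retraction removes all false limits.

## 1 Introduction

A stochastic algorithm constrained to a compact set $Q\subset\mathbf R^d$ may be written

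$$\theta_n=\pi\big(\theta_{n-1}+\gamma_n(h(\theta_{n-1})+e_n+r_n)\big),\tag{1}$$

where $h$ is the mean field, $\gamma_n$ is the gain, $e_n+r_n$ is the noise, and $\pi$ brings the estimate back into $Q$. Typical choices for $\pi$ are the projection on a box or a ball, and the normalization of a vector.

In the deterministic approach one fixes a sample path and retains only one fact about the noise:

$$\sum\gamma_ne_n\ \text{ converges},\qquad r_n\to0.\tag{2}$$

This is Delyon's form [1] of the condition of Kushner and Clark [2]. Without projection it cannot be improved, since it is necessary for convergence to a zero of $h$ (cf [1, 4]). It puts no bound on the size of $e_n$, which matters for Kiefer–Wolfowitz procedures, for instance.

With a projection, only sufficient conditions on $Q$ seem to be known.

- Kushner and Clark treat sets defined by smooth inequalities with independent active gradients ([2], section 5.3).
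- The continuity of the Skorokhod map covers convex domains [5, 8] and domains with exterior ball and interior cone conditions [6, 7]. Corrections of unbounded variation are studied in [9].
- Hypersurfaces [3] and general closed sets [10] have been treated under probabilistic assumptions which include moment bounds.

Theorem 3 of [1] allows any continuous retraction under (2) alone, provided that a Lyapunov function $V$ of $h$ satisfies, near $Q$ and for some $\delta>0$,

$$\langle\nabla V(y),\pi(y)-y\rangle\le-\delta|\pi(y)-y|.\tag{PJ}$$

It is remarked there that $Q$ may have empty interior, the unit sphere being given as an example. We shall see that (PJ) in fact forces $Q$ to have an interior point. This leaves a question: *for which $Q$ and $\pi$ is condition (2) still enough?*

We answer it with necessary and sufficient conditions. Section 2.1 gives the exact substitute for (PJ), for any set and any retraction. Section 2.2 characterizes the sets on which the theorem of Kushner and Clark holds for the nearest point projection, and describes their geometry. Section 3 shows that on a closed manifold every retraction creates false limits. Examples are given in section 4, and the remaining proofs follow.

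Several ingredients are borrowed. The change of variable in lemma 1 comes from [1]. Without projection, the description of limit sets by chains is due to Benaïm and Hirsch [11]. The alternative between chains and Lyapunov functions is Conley's [12]; see [13] for cone fields. The cone $H(x)$ below is Rockafellar's hypertangent cone [14]. The area effect of section 4.1 is familiar from differential equations driven by rough signals [16], and the rounding argument of the appendix is that of Bárány and Grinberg [17].

The positive results apply to every sample path satisfying (2). The negative ones show what cannot be deduced from (2); they do not assert that a given martingale noise misbehaves.

## 2 Deterministic convergence results

Throughout, $Q$ is non-empty and compact, and $h$ is continuous on $\mathbf R^d$. The gains form an arbitrary fixed sequence with

$$\gamma_n>0,\qquad\gamma_n\to0,\qquad s_n=\gamma_1+\dots+\gamma_n\to\infty.$$

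A *retraction* is a map $\pi:\mathbf R^d\to Q$ whose correction

$$\kappa(y)=\pi(y)-y$$

vanishes on $Q$ and tends to zero as $d(y,Q)\to0$. This includes all continuous retractions and all selections of a nearest point. $B(x,\delta)$ denotes the open ball.

**Definition 1** *A sequence $(\theta_n)$ of $Q$ is admissible if it satisfies (1) for some $(e_n)$ and $(r_n)$ satisfying (2). Its limit set is the set of its cluster points.*

### 2.1 General retractions

**Definition 2** *Let $K\subset Q$ be compact and $x\in K$. A barrier at $x$ on $K$ is a $C^1$ function $V$ such that*

(L1) *$\langle\nabla V,h\rangle<0$ on $K\cap\{V=V(x)\}$;*

(L2) *for some $\delta>0$, $\langle\nabla V(z),\kappa(y)\rangle\le0$ whenever $d(z,K)<\delta$ and $|y-z|<\delta$.*

Let $C_\delta(x)$ be the closed convex cone generated by the vectors $\kappa(y)$, $y\in B(x,\delta)$, and set

$$C(x)=\bigcap_{\delta>0}C_\delta(x).$$

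The convex hull is taken before the limit. For this reason $C(x)$ can be much larger than the cone generated by the limiting directions of correction.

**Theorem 1** *Let $\pi$ be any retraction, $K$ a compact subset of $Q$, and $x\in K$.*

- *There is an admissible sequence with $d(\theta_n,K)\to0$ and with cluster point $x$ if and only if there is no barrier at $x$ on $K$. If there is a barrier, there is one of class $C^\infty$.*
- *$K$ is the limit set of an admissible sequence if and only if it is connected and there is no barrier on $K$ at any of its points.*
- *$x$ is the limit of an admissible sequence if and only if $-h(x)\in C(x)$.*

*Given any sequence $b_n\to\infty$, these admissible sequences may be chosen with any initial point and with*

$$\frac1{s_n}\sum_{i\le n}\gamma_i|e_i|\le b_n\quad\text{for $n$ large.}\tag{3}$$

In particular, all admissible sequences converge to a closed set $\mathcal S$ if and only if every point of $Q\setminus\mathcal S$ has a barrier on $Q$.

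**Remarks:** (PJ) implies (L2), by uniform continuity of $\nabla V$. Thus strictness is not needed in (PJ); what is needed is that the inequality survive a small displacement of the point where $\nabla V$ is evaluated. It is not enough to require (L2) for $z=y$ (cf section 4.1).

Under (PJ), every minimizer $x$ of $V$ on $Q$ is interior to $Q$. Otherwise $|\nabla V(x)|\ge\delta$. For $y=x-t\nabla V(x)$ with $t$ small, integrating (L2) from $y$ to $\pi(y)$ would then give $V(\pi(y))\le V(y)<V(x)$.

### 2.2 Nearest point projection

In this section $\pi(y)$ is any point of $Q$ nearest to $y$. The tangent cone $T(x)$ is the set of limits of $\lambda_j(q_j-x)$, with $\lambda_j\ge0$, $q_j\in Q$ and $q_j\to x$. The normal cone is

$$N(x)=\{p:\ \langle p,u\rangle\le0\ \text{ for all }u\in T(x)\}.$$

A point $x$ is *stationary* if $h(x)\in N(x)$. We also need the smaller cone

$$H(x)=\{u:\ \text{for some }\delta>0,\ \ q+tu\in Q\ \text{ for all }q\in Q\cap B(x,\delta),\ 0\le t\le\delta\}$$

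and the following assumption:

(D) *for every $x\in Q$, $H(x)$ is dense in $T(x)$.*

Let $\theta(t)$ be the piecewise affine function with $\theta(s_n)=\theta_n$.

**Theorem 2** *Let $Q$ be any compact set and $\pi$ a nearest point projection.*

- *A point $x\in Q$ is the limit of an admissible sequence if and only if $\langle h(x),u\rangle\le0$ for all $u\in H(x)$.*
- *The following properties are equivalent.*

  (a) *For every $h$ and every admissible sequence, each sequence $t_j\to\infty$ has a subsequence along which $\theta(t_j+\cdot)$ converges, uniformly on compact intervals, to a Lipschitz path in $Q$ satisfying almost everywhere*
  $$\dot x\in h(x)-N(x).$$

  (b) *For every constant field $h$, the limit of each convergent admissible sequence is stationary.*

  (c) *Assumption (D) holds.*

Property (a) is the conclusion of the theorem of Kushner and Clark.

The growth allowed in (3) is sharp. Suppose that the left side of (3) is bounded and that $\theta_n\to x$, and let $y_i$ be the argument of $\pi$ in (1). Then

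$$h(x)=-\lim s_n^{-1}\sum_{i\le n}\kappa(y_i),\qquad\sum_{i\le n}|\kappa(y_i)|=O(s_n).$$

The distance from $-\kappa(y_i)$ to Clarke's normal cone at $x$ is $o(|\kappa(y_i)|)$, since this closed convex cone contains the limits of proximal normals [15]. Hence $h(x)$ belongs to that cone. So a noise bounded on average leads only to Clarke stationary points, while any unbounded growth permits all the limits described in theorem 2.

The next result shows how restrictive (D) is.

**Theorem 3**

- *If $Q$ is connected and satisfies (D), it is the closure of its interior relative to its affine hull.*
- *Suppose that $Q$ has no isolated point. Then $\Phi(Q)$ satisfies (D) for every $C^1$ diffeomorphism $\Phi$ of $\mathbf R^d$ if and only if $Q$ satisfies (D) and every $T(x)$ has non-empty interior.*

By the first assertion, a connected set with empty interior can only be acceptable if it lies in a proper affine subspace. By the second, the classical interior cone hypothesis is necessary if the theorem is to hold in all coordinates. It is not necessary in given coordinates (cf section 4.2).

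## 3 Application to algorithms on manifolds

Theorem 3 rules out the nearest point projection on a closed manifold. One could hope that an oblique or discontinuous retraction would do better.

**Theorem 4** *Let $Q$ be a compact connected $C^1$ submanifold of positive dimension, without boundary, and let $\pi$ be any retraction. There exist $x\in Q$ and a non-zero tangent vector $w$ at $x$ such that, for every field with $h(x)=w$, some admissible sequence converges to $x$.*

**Proof** Suppose not. By theorem 1, $C(x)\cap T(x)=\{0\}$ for every $x\in Q$.

Fix $x$, and let $P$ be the orthogonal projection on $T(x)^\perp$. By compactness of the unit sphere of $T(x)$, there is a $\delta$ such that $D=C_\delta(x)$ meets $T(x)$ only at $0$. Since $D$ is a closed cone, $|v|\le c|Pv|$ on $D$ for some $c$.

Take $\nu\in T(x)^\perp$ and $y=x+t\nu$ with $t\downarrow0$. Since $\pi(y)\in Q$ tends to $x$, we have $P(\pi(y)-x)=o(|\pi(y)-x|)$, that is

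$$P\kappa(y)=-t\nu+o(t+|\kappa(y)|).$$

It follows that $\kappa(y)=O(t)$. Any cluster point $v$ of $\kappa(y)/t$ lies in $C(x)$ and satisfies $Pv=-\nu$. Thus $P$ maps $C(x)$ onto $T(x)^\perp$.

Given $v\in D$, choose $v'\in C(x)$ with $Pv'=-Pv$. Then $v+v'\in D\cap T(x)$, so $v=-v'$. This proves $D\subset-C(x)\subset-D$. Consequently $D=C(x)$, and this cone is a linear complement of $T(x)$.

For $x'\in Q\cap B(x,\delta)$ we have $C(x')\subset D=C(x)$, and the two spaces have the same dimension. So $C(x)$ is locally constant, hence equal to a fixed subspace $C$. Since $\dim Q\ge1$, there is a vector $u\ne0$ orthogonal to $C$. At a maximum of $\langle u,\cdot\rangle$ on $Q$, $u$ is also orthogonal to the tangent space. This contradicts $C+T(x)=\mathbf R^d$. ∎

## 4 Examples

### 4.1 Normalization

If $Q$ contains no segment, then $H(x)=\{0\}$. For the nearest point projection, theorems 1 and 2 then give $C(x)=\mathbf R^d$ everywhere. Condition (L2) forces $\nabla V(x)=0$, so there are no barriers. Thus *every non-empty compact connected subset of $Q$ is a limit set, for every field $h$.* This applies to spheres, Stiefel manifolds and orthogonal groups. It does not affect the eigenvector algorithm of [1], whose analysis uses moments.

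On the unit circle of $\mathbf C$, one explicit noise defeats all fields and all initial points at once. Take $\gamma_n=1/n$, $r_n=0$, and any non-decreasing $b_n\to\infty$ with $1\le b_n\le\sqrt n$. Set $e_n=0$ up to a large index, and cut the later indices into blocks. The block starting after index $n$ has length $4N$, where

$$c=b_n^{-1/2},\qquad N=\lceil2nc^3\rceil\le3nc^3.$$

On its four quarters, let $\gamma_me_m$ take the values $c/N$, $ic/N$, $-c/N$, $-ic/N$. The partial sums describe a square of side $c$, so (2) holds. For $n$ large we have $4N\le n$, whence $|e_m|\le b_m$. The gains of the block add up to at most $12c^3$.

Put $\zeta_m=\gamma_me_m\bar\theta_n$, and let $\Delta_m=O(c)$ be the angle travelled since index $n$. Expanding $\operatorname{Im}\log(1+\cdot)$, we get

$$\Delta_m-\Delta_{m-1}=\operatorname{Im}\zeta_m-(\Delta_{m-1}+\operatorname{Im}\zeta_m)\operatorname{Re}\zeta_m+O(\gamma_m+c^2|\zeta_m|).$$

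Hence $\Delta_m=\sum_{j\le m}\operatorname{Im}\zeta_j+O(c^2)$, the sums being taken within the block. The total angle is therefore

$$-\sum_{j\le m}\operatorname{Im}\zeta_j\operatorname{Re}\zeta_m+O(c^3)=c^2-\tfrac14\operatorname{Im}\sum_m\zeta_m^2+O(c^3)=c^2+O(c^3).$$

Here $c^2$ is the area of the square, and $\sum\zeta_m^2=0$. Since $\sum\gamma_n=\infty$, the sum of $c^3$ over the blocks is infinite, and so is the sum of $c^2$. Thus $\theta_n$ turns around the circle forever, although the noise grows as slowly as we please.

### 4.2 Convex sets, inequalities and cusps

Every compact convex set satisfies (D). Indeed $p-x\in H(x)$ for each $p$ in the relative interior of $Q$, and these vectors generate a dense subcone of $T(x)$.

The choice of retraction matters even then. On the probability simplex, take $\pi(y)=y^+/\sum_iy_i^+$ near $Q$. We have $\kappa(tq)=(1-t)q$ for $q\in Q$ and $t$ near $1$. So $C(x)=\mathbf R^d$, and every continuum is again a limit set.

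Let $Q=\{g_1\le0,\dots,g_m\le0\}$, with $g_i$ of class $C^1$. Suppose that at $x$ some vector $u$ satisfies $\langle\nabla g_i(x),u\rangle<0$ for all active constraints. All such vectors belong to $H(x)$, and their closure contains $T(x)$. So (D) holds at $x$.

Consider finally

$$Q_1=\{(s,t):0\le s\le1,\ |t|\le s^2\},\qquad Q_2=\{(s,t):0\le s\le1,\ s^2\le t\le3s^2\}.$$

The map $(s,t)\mapsto(s,t+2s^2)$ sends the first set onto the second. Away from the origin the preceding paragraph applies, and at the origin both tangent cones are the half-line generated by $(1,0)$. For $Q_1$ we have $H(0)=T(0)$, so the theorem of Kushner and Clark holds without an interior cone. For $Q_2$ we have $H(0)=\{0\}$, so the origin is a possible limit for every field.

## 5 Proof of theorem 1

### 5.1 Elimination of the noise

Consider sequences satisfying

$$z_n=z_{n-1}+\gamma_ng_n+a_n\kappa(y_n),\qquad0\le a_n\le1,\tag{4}$$

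$$d(z_n,Q)\to0,\qquad y_n-z_{n-1}\to0,\qquad g_n-h(z_{n-1})\to0.\tag{5}$$

These conditions imply $\kappa(y_n)\to0$ and $z_n-z_{n-1}\to0$. The following lemma says that under (2) the projection acts as a freely chosen control.

**Lemma 1** *For every admissible sequence there is a solution of (4)–(5) with $a_n=1$ and $z_n-\theta_n\to0$.*

*Conversely, given a solution of (4)–(5) and $\theta_0\in Q$, the sequence $\theta_n=\pi(y_n)$, $n\ge1$, is admissible, $z_n-\theta_n\to0$, and the noise may be chosen so that*

$$\sum_{i\le n}\gamma_i|e_i|\le\sum_{i\le n}\big(|\theta_i-\theta_{i-1}|+a_i|\kappa(y_i)|\big)+O(s_n).\tag{6}$$

**Proof** For the first part, let $y_n$ be the argument of $\pi$ in (1), and set

$$z_n=\theta_n+\sum_{i>n}\gamma_ie_i,\qquad g_n=h(\theta_{n-1})+r_n.$$

For the converse, put $v_n=\kappa(y_n)$. Lemma 4 of the appendix, applied to $(v_n,|v_n|)\in\mathbf R^{d+1}$, gives $\epsilon_n\in\{0,1\}$ such that $\sum(a_n-\epsilon_n)v_n$ and $\sum(a_n-\epsilon_n)|v_n|$ converge.

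The point $\theta_n-\epsilon_nv_n$ is either $y_n$ or $\theta_n$, and in both cases $\pi$ maps it to $\theta_n$. Hence (1) holds with

$$r_n=g_n-h(\theta_{n-1}),\qquad\gamma_ne_n=\theta_n-\theta_{n-1}-\epsilon_nv_n-\gamma_ng_n.$$

The last formula gives (6). By (5), $\theta_n-z_n\to0$ and $r_n\to0$. By (4),

$$\gamma_ne_n=(\theta_n-z_n)-(\theta_{n-1}-z_{n-1})+(a_n-\epsilon_n)v_n,$$

which is the general term of a convergent series. ∎

### 5.2 A barrier excludes a cluster point

Let $V$ be a barrier at $x$ on $K$, and put $c=V(x)$. Take an admissible sequence with $d(\theta_n,K)\to0$, and the corresponding $(z_n)$.

For $n$ large, (L2) applies with $y=y_n$ along the whole segment from $z_{n-1}+\gamma_ng_n$ to $z_n$. Thus

$$V(z_n)\le V(z_{n-1}+\gamma_ng_n)=V(z_{n-1})+\gamma_n\big(\langle\nabla V,h\rangle(z_{n-1})+o(1)\big).$$

By (L1) and compactness there is an $\epsilon>0$ such that, for $n$ large,

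$$|V(z_{n-1})-c|\le2\epsilon\quad\Longrightarrow\quad V(z_n)\le V(z_{n-1})-\epsilon\gamma_n.$$

Also $|V(z_n)-V(z_{n-1})|\le\epsilon$ for $n$ large. If $V(z_n)\le c+\epsilon$ at a large index, then $V(z_n)$ reaches $(-\infty,c-\epsilon]$, because $\sum\gamma_n=\infty$, and it never leaves this half-line. So $c$ is not a cluster value of $V(z_n)$, and $x$ is not a cluster point of $(\theta_n)$.

### 5.3 Construction of a barrier

A *$\delta$-segment* is a path

$$t\mapsto z+t(g+a\kappa(y)),\qquad0\le t\le\tau,$$

with $\tau>0$ and $a\ge0$, every point $w$ of which satisfies

$$d(w,K)<\delta,\qquad|g-h(w)|<\delta,\qquad|y-w|<\delta.$$

A *$\delta$-path* is a concatenation of finitely many $\delta$-segments, at least one.

The set of end points of $\delta$-paths starting at a given point is open, as one sees by varying $g$ in the last segment. Likewise, the set of starting points of $\delta$-paths ending at a given point is open.

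**Lemma 2** *If for some $\delta>0$ no $\delta$-path leads from $x$ to $x$, there is a $C^\infty$ barrier at $x$ on $K$.*

**Proof** Let $A$ be the open set of end points of $\delta$-paths starting at $x$, so that $x\notin A$. Choose $\epsilon<\delta/3$ such that $|h(w)-h(z)|<\delta/2$ whenever $d(z,K)<\epsilon$ and $|w-z|<2\epsilon$. Let $\varphi$ be a smooth probability density, positive exactly on $B(0,\epsilon)$, and set

$$V=-\varphi*1_A.$$

Fix $z$ with $d(z,K)<\epsilon$, and consider the vectors

$$v=h(z)+b+a\kappa(y),\qquad|b|\le\delta/2,\quad a\ge0,\quad|y-z|<\epsilon.$$

Every segment with velocity $v$ contained in $B(z,2\epsilon)$ is a $\delta$-segment. Hence $1_A$ is non-decreasing in the direction $v$ on this ball, and its distributional derivative $\partial_v1_A$ is a non-negative measure there. Consequently

$$\langle\nabla V(z),v\rangle=-\int\varphi(z-w)\,\partial_v1_A(dw)\le0.\tag{7}$$

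Letting $a\to\infty$ gives (L2), with $\epsilon$ in place of $\delta$. Taking $a=0$ and maximizing over $b$ gives

$$\langle\nabla V(z),h(z)\rangle\le-\tfrac\delta2|\nabla V(z)|.$$

It remains to prove that $\nabla V\ne0$ on $K\cap\{V=V(x)\}$. If $\nabla V(z)=0$, then by (7) the measures $\partial_v1_A$ vanish on $B(z,\epsilon)$ for an open set of vectors $v$. So $1_A$ is almost everywhere constant on this ball, and $V(z)\in\{-1,0\}$.

On the other hand, for small $t>0$ the two balls

$$x+tB(h(x),\delta/2),\qquad x-tB(h(x),\delta/2)$$

lie in $B(x,\epsilon)$. The first is contained in $A$. The second is disjoint from $A$, since each of its points is joined to $x$ by a $\delta$-segment. Therefore $-1<V(x)<0$, and (L1) holds. ∎

### 5.4 Construction of the admissible sequences

Suppose that there is no $C^\infty$ barrier at $x$ on $K$. By lemma 2, for each $j\ge1$ there is a $1/j$-path $\Gamma_j$ from $x$ to $x$. Let $T_j$ be its duration, and set

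$$D_j=\sum_{\text{segments of }\Gamma_j}\big(\operatorname{diam}Q+\tau a|\kappa(y)|\big),\qquad E_j=D_j+\max_{i\le j}D_i/T_i.$$

Choose increasing indices $n_j$ such that, for all $n\ge n_j$ and all segments of $\Gamma_j$,

$$\gamma_na\le1,\qquad\gamma_n|g|\le\tau/j,\qquad b_n\ge2E_j.$$

A segment of $\Gamma_j$ can be followed exactly by (4), starting from any index $n\ge n_j$. Let $m$ be the first index with $s_m-s_n\ge\tau$, put $\lambda=\tau/(s_m-s_n)$, and take

$$g_i=\lambda g,\qquad a_i=\lambda a\gamma_i,\qquad y_i=y\qquad(n<i\le m).$$

The points $z_i$ lie on the segment, and $z_m$ is its end point. Moreover $a_i\le1$. Since $0\le1-\lambda\le\gamma_m/\tau$, we also have $|g_i-h(z_{i-1})|\le2/j$.

Set $z_n=y_n=x$, $g_n=0$ and $a_n=0$ up to index $n_1$. Then, for $j=1,2,\dots$, run through $\Gamma_j$ at least once, and repeat it until the index exceeds $n_{j+1}$. We obtain a solution of (4)–(5) with $d(z_n,K)\to0$, which visits every vertex of every $\Gamma_j$.

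Lemma 1 gives an admissible sequence which tends to $K$ and has $x$ as a cluster point. With section 5.2, this proves the first assertion, including the statement on $C^\infty$ barriers.

Each passage through $\Gamma_i$ increases $s_n$ by at least $T_i$, and adds at most $D_i$ to the sum on the right of (6). While $\Gamma_j$ is being followed and $s_n\ge1$, this sum is therefore at most $E_js_n+O(1)$. The left side of (3) is then at most $b_n/2+O(1)$, which proves (3).

### 5.5 Proof of the second and third assertions

The limit set $K$ of an admissible sequence is connected, because $\theta_n-\theta_{n-1}\to0$. It carries no barrier, by section 5.2.

Conversely, let $K$ be connected and carry no barrier. For fixed $\delta$, call two points of $K$ equivalent if each is joined to the other by a $\delta$-path. This relation is reflexive by lemma 2. Its classes are open in $K$, by the openness noted before that lemma, so there is only one class. We may therefore choose $\Gamma_j$ so that its vertices include a $1/j$-dense subset of $K$. The sequence built in section 5.4 then has limit set $K$.

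For the third assertion, take $K=\{x\}$. If $V$ is a barrier, the form $\langle\nabla V(x),\cdot\rangle$ is non-positive on some $C_\delta(x)$ and positive at $-h(x)$, so $-h(x)\notin C(x)$. Conversely, if $-h(x)\notin C_\delta(x)$ for some $\delta$, a linear form separating them is a barrier. ∎

## 6 Proof of theorem 2

### 6.1 Proof of the first assertion

The next lemma is the proximal criterion for invariance (cf [15]) in the case of a constant field.

**Lemma 3** *Let $B$ be an open ball and $u$ a vector such that*

$$\langle u,\kappa(y)\rangle\ge0\quad\text{for all }y\in B.\tag{8}$$

*If $q\in Q\cap B$, $t\ge0$ and $q+tu\in B$, then $q+tu\in Q$.*

*Moreover, $u\in H(x)$ if and only if (8) holds on some ball centred at $x$. In particular $H(x)$ is a convex cone.*

**Proof** Let $f(\sigma)=d(q+\sigma u,Q)^2$. For $0\le\sigma\le t$, $s\ge0$ and $y=q+\sigma u$,

$$f(\sigma+s)\le|y+su-\pi(y)|^2=|su-\kappa(y)|^2\le f(\sigma)+s^2|u|^2.$$

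Cutting $[0,t]$ into $m$ equal parts gives $f(t)\le t^2|u|^2/m$ for all $m$, so $f(t)=0$. This also shows that (8), on a ball centred at $x$, implies $u\in H(x)$.

Conversely, let $u\in H(x)$ and let $y$ be close to $x$. Since $|\pi(y)-x|\le2|y-x|$, we have $\pi(y)+tu\in Q$ for small $t>0$. Hence $|\kappa(y)+tu|\ge|\kappa(y)|$, which gives (8). ∎

By the bipolar theorem, $-h(x)\in C_\delta(x)$ if and only if $\langle h(x),u\rangle\le0$ for every $u$ satisfying (8) on $B(x,\delta)$. The first assertion now follows from lemma 3 and theorem 1.

### 6.2 Proof of the second assertion

Property (a) implies (b), since the limiting path of a convergent sequence is constant.

Suppose that (D) fails, and take $w\in T(x)$ outside the closure of $H(x)$. By separation there is a vector $h$ with $\langle h,w\rangle>0$ and $\langle h,u\rangle\le0$ on $H(x)$. For this constant field, $x$ is the limit of an admissible sequence but is not stationary. So (b) implies (c).

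Assume now (D). Take an admissible sequence, the corresponding $(z_n)$ of lemma 1, and $M=\max_Q|h|$. The total correction $\sum|\kappa(y_n)|$ need not be bounded on unit time intervals, so we prove equicontinuity without estimating it.

*Step 1: For $M'>M$ and $\epsilon>0$, we have for $n$ large and all $m\ge n$*

$$|z_m-z_n|\le M'(s_m-s_n)+\epsilon.\tag{9}$$

Otherwise (9) fails for a sequence $n=n_j\to\infty$. Let $m_j$ be the first $m$ for which it fails. Then $|z_{m_j}-z_{n_j}|>\epsilon$. By minimality and the triangle inequality,

$$|z_{m_j}-z_l|>M'(s_{m_j}-s_l),\qquad n_j\le l<m_j.\tag{10}$$

We may assume that $z_{m_j}\to b\in Q$.

Fix $0<\rho<\epsilon/2$. For $j$ large, let $l_j$ be the last index $l\in[n_j,m_j)$ with $|z_l-b|\ge\rho$. The increments of $z_n$ tend to zero, so along a subsequence $z_{l_j}$ tends to a point $b_\rho\in Q$ with $|b_\rho-b|=\rho$.

Let $u\in H(b)$. If $\rho$ is small enough, (8) holds on $B(b,2\rho)$. For $j$ large this ball contains all $y_i$ with $l_j<i\le m_j$. Summing (4) and using (10), we get

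$$\langle u,z_{m_j}-z_{l_j}\rangle\ge-|u|(M+o(1))(s_{m_j}-s_{l_j})\ge-|u|\frac{M+o(1)}{M'}|z_{m_j}-z_{l_j}|.$$

In the limit, $\langle u,b_\rho-b\rangle\le\rho|u|M/M'$.

The points $b_\rho$ do not depend on $u$. Let $w$ be a cluster point of $(b_\rho-b)/\rho$ as $\rho\to0$. It is a unit vector of $T(b)$, and

$$\langle u,w\rangle\le|u|M/M'\quad\text{for all }u\in H(b).$$

By (D) we may let $u\to w$. This gives $1\le M/M'$, a contradiction.

*Step 2: Identification of the limit.*

By (9) and Ascoli's argument, a subsequence of $\theta(t_j+\cdot)$ converges uniformly on compact intervals to an $M$-Lipschitz path $x(\cdot)$ in $Q$.

Let $t$ be a point of differentiability, and let $u\in H(x(t))$. For small $\tau>0$, the path stays during $[t,t+\tau]$ in a ball on which (8) holds. Summing (4) and passing to the limit gives

$$\Big\langle u,\ x(t+\tau)-x(t)-\int_t^{t+\tau}h(x(s))\,ds\Big\rangle\ge0.$$

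Hence $\langle u,h(x(t))-\dot x(t)\rangle\le0$ for all $u\in H(x(t))$. By (D) the same holds for all $u\in T(x(t))$, which proves (a). ∎

## 7 Proof of theorem 3

### 7.1 Proof of the first assertion

Under (D), each $T(x)$ is the closure of $H(x)$, hence a convex cone. Let $F(x)$ be the linear span of $H(x)$, which is also that of $T(x)$.

Let $G(x)$ be the smallest subspace such that $x+G(x)$ contains a neighbourhood of $x$ in $Q$. By definition,

$$G(y)\subset G(x)\quad\text{for }y\in Q\text{ close to }x.\tag{11}$$

We call $x$ *flat* if $Q$ coincides near $x$ with an affine subspace. The map $G$ is constant near a flat point.

*Step 1: If $T(x)$ is a subspace, then $x$ is flat.*

The cone $H(x)$ is convex and dense in the subspace $F(x)$, so it is equal to it. Choose a ball $B$ centred at $x$ on which (8) holds for a basis of $F(x)$ and for the opposite vectors. By lemma 3,

$$(q+F(x))\cap B\subset Q\quad\text{for all }q\in Q\cap B.$$

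In particular $(x+F(x))\cap B\subset Q$.

Suppose that points $q_j\in Q$ outside $x+F(x)$ tend to $x$. The point of $q_j+F(x)$ nearest to $x$ belongs to $Q$, and differs from $x$ by a non-zero vector orthogonal to $F(x)$ which tends to zero. This yields a unit vector of $T(x)$ orthogonal to $F(x)$, which is impossible.

*Step 2: Translation along an inner direction.*

Let $x$ be a point which is not flat. Choose a basis $u_1,\dots,u_k$ of $F(x)$ in $H(x)$, and put $v=u_1+\dots+u_k$. Let $B$ be a ball centred at $x$ on which (8) holds for all $u_i$, and such that $Q\cap B\subset x+G(x)$.

Let $y\in Q\cap B$ and $z=y+tv\in B$, with $t>0$. Then $z\in Q$, and

(i) $G(y)\subset G(z)\subset G(x)$;

(ii) either $z$ is flat, or $\dim F(z)>\dim F(x)$.

For (i), note that the translation by $tv$ maps a neighbourhood of $y$ in $Q$ into $Q$, by lemma 3.

For (ii), the convex cone $T(z)$ contains $u_1,\dots,u_k$ and $-v$, so it contains $F(x)$. If $F(z)=F(x)$, then $T(z)$ is a subspace and step 1 applies.

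Applying (ii) at most $d$ times, with $y=x$ and $t$ small, we see that flat points are dense in $Q$.

*Step 3: $G$ is locally constant.*

Otherwise, among the points at which $G$ is not locally constant, choose $x$ with $\dim F(x)$ maximal. This point is not flat. By (ii) and maximality, $G$ is locally constant at every point $z$ of step 2.

Fix $t_0>0$ with $x+t_0v\in B$. By (i), $G(x+t_0v)=G(x)$. Hence $G(y+t_0v)=G(x)$ for all $y\in Q$ close to $x$. Since $G$ is locally constant along the connected set $\{y+tv:0<t\le t_0\}$, it equals $G(x)$ on all of it.

Letting $t\to0$ and using (11) at $y$, we obtain $G(x)\subset G(y)$. With (11) at $x$, this shows that $G$ is constant near $x$, a contradiction.

Since $Q$ is connected, $G$ is constant. The map $q\mapsto q+G$ is locally constant as well, so $Q$ lies in a single affine space with direction $G$. The flat points are interior to $Q$ relative to this space, and they are dense.

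### 7.2 Proof of the second assertion

The tangent cone of $\Phi(Q)$ at $\Phi(x)$ is $\Phi'(x)T(x)$.

Suppose that (D) holds and that $T(x)$ has non-empty interior. Any $u$ in this interior is interior to the convex hull of finitely many vectors of $H(x)$. By lemma 3, $q+tu'\in Q$ for all $q\in Q$ close to $x$, all $u'$ close to $u$ and all small $t\ge0$. Now

$$\Phi^{-1}\big(\Phi(q)+t\Phi'(x)u\big)=q+tu',$$

where $u'\to u$ as $q\to x$ and $t\to0$. So $\Phi'(x)u$ belongs to the cone $H$ of $\Phi(Q)$ at $\Phi(x)$. These vectors are dense in $\Phi'(x)T(x)$, which proves (D) for $\Phi(Q)$.

Conversely, the choice $\Phi=\mathrm{id}$ shows that (D) is necessary. Suppose that it holds and that some $T(x)$ has empty interior. This convex cone is then orthogonal to a unit vector $\nu$, and

$$m(r)=\sup\Big\{\frac{|\langle\nu,q-x\rangle|}{|q-x|}:\ q\in Q,\ 0<|q-x|\le r\Big\}$$

tends to zero with $r$. Choose a continuous non-decreasing function $\mu\le1/2$, with $\mu(0)=0$ and $\mu(r)>2m(2r)$ for small $r>0$. Set

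$$\omega(r)=\int_0^r\mu,\qquad\Phi(z)=z+\omega(|z-x|)\nu.$$

Then $\Phi$ is a $C^1$ diffeomorphism, with $\Phi(x)=x$ and $\Phi'(x)=I$.

For small $r>0$ we have $\omega(r)\ge\frac r2\mu(r/2)>r\,m(r)$. Hence $\langle\nu,\Phi(q)-x\rangle>0$ for $q\in Q\setminus\{x\}$ close to $x$. So $\Phi(Q)$ contains no segment starting at $x$ orthogonally to $\nu$, and its cone $H$ at $x$ is $\{0\}$. Its tangent cone at $x$ is $T(x)$, which is not $\{0\}$ because $x$ is not isolated. Thus (D) fails for $\Phi(Q)$. ∎

## 8 Appendix

We prove here the result on series used in lemma 1, by the linear dependence argument of [17].

**Lemma 4** *If $v_n\in\mathbf R^p$ tends to zero and $a_n\in[0,1]$, there exist $\epsilon_n\in\{0,1\}$ such that $\sum(a_n-\epsilon_n)v_n$ converges.*

**Proof** Consider first finitely many vectors $v_1,\dots,v_m$. At stage $k$ we maintain numbers $\beta_1,\dots,\beta_k\in[0,1]$, at most $p$ of which are not integers, such that

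$$\sum_{i\le k}(a_i-\beta_i)v_i=0.$$

To pass to stage $k+1$, set $\beta_{k+1}=a_{k+1}$. If $p+1$ of the numbers are now not integers, the corresponding vectors are linearly dependent. Move these numbers along a dependence relation until one of them reaches $0$ or $1$. Integer values are never modified.

After stage $m$, round the remaining numbers arbitrarily, and call the result $(\epsilon_i)$. For each $k$, the values $\epsilon_1,\dots,\epsilon_k$ differ from the numbers of stage $k$ in at most $p$ places. Hence

$$\Big|\sum_{i\le k}(a_i-\epsilon_i)v_i\Big|\le p\max_i|v_i|,\qquad k\le m.$$

For an infinite sequence, set aside finitely many initial terms and cut the others into consecutive finite blocks, with $|v_n|\le2^{-j}$ on the $j$-th block. Applying the preceding bound to each block gives Cauchy's criterion. ∎
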